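# The Sample Complexity of Direct Band-Energy Estimation and the Limits of Multitapers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many point samples are needed to estimate the energy of a signal in a frequency band. The signal is bounded by one and supported in a window of length $T$, and is otherwise arbitrary. The band has half-width $\Omega$, the sampling times may be random, and the required root-mean-square error is $\varepsilon T$. All results assume that $c=\Omega T/2$ is large and that $c^{-1/5}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. We prove that the optimal number of samples is of order $\varepsilon^{-2}\log c$, up to a factor $(\log\log c)^2$ in either direction. The upper bound uses sampling times drawn in advance, while the lower bound allows adaptive sampling. Multitaper estimators with arbitrary data-independent sampling times, tapers and weights cannot attain this rate: their exact order is $\varepsilon^{-2}(\log c)^{4/3}$. For the worst union of $J$ bands of half-width $\Omega$, the exact multitaper order is $\varepsilon^{-2}\big(J^{1/2}\log c+J^{1/3}(\log c)^{4/3}\big)$. This is optimal among all nonadaptive procedures when $J\gtrsim\log^2c$.

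**Keywords:** band-energy estimation; sample complexity; multitaper methods; random sampling; minimax lower bounds

## 1. Introduction

The energy in a frequency band is a single number, yet it is usually computed from a record dense enough to reconstruct the signal. The appeal of estimating it directly is that one number should cost less than a whole spectrum. This paper determines how much less.

**Direct band-energy estimation.** Shih and Ding [1] estimate the band energy of a deterministic signal with about $2c/\pi$ sampled prolate spheroidal tapers, and they prove non-asymptotic error bounds. Their analysis uses a grid at or above the Nyquist rate, and hence at least $2c/\pi$ samples. It leaves open how many samples are necessary and whether the multitaper form is the best way to use them.

**Addressed research problems.** We consider three questions.

1. How many samples determine the band energy of an arbitrary bounded signal to a given accuracy?
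2. Can a multitaper estimator attain this number if its grid, tapers and weights are designed freely?
3. How much is gained by choosing sampling times adaptively, or by treating several bands together?

**The proposed approach.** We split the band into $O(\log c)$ octaves that accumulate at its edges and measure each octave at random times. Most local octave energies are small, and their measurement noise dominates the variance of a quadratic estimator. Our estimator suppresses this noise by thresholds. The thresholds are arranged in a telescoping sum, so they add no bias.

**Position relative to existing work and novelty.** Multitapers were introduced by Thomson [2] and extended to irregular grids by Bronez [3]. They attain minimax rates for smooth spectra of Gaussian processes observed on an interval [4]. Spectral estimation from random or sub-Nyquist samples has mostly been studied for stationary processes [5,6], while the sample-complexity results of [7] concern signal reconstruction. Here there is one deterministic signal, and the grid is part of the design.

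Estimating a filtered energy from random samples is a standard step in sparse Fourier algorithms [8,9]. For a band with sharp edges, importance sampling of the sinc kernel gives the elementary bound $O(\varepsilon^{-2}\log^2c)$. We know of no better previous upper bound, and of no previous lower bound that grows with $c$.

The closest results in query complexity concern Forrelation [10,11]. From that work we borrow the use of all pairs from two batches of samples, the rounding of Gaussian priors, and the martingale treatment of adaptive queries. The general Gaussian lower bound of [10] loses a logarithm of the dimension, which is the entire quantity at stake for one band.

Cai and Low [12] showed that thresholding can outperform quadratic estimators of a quadratic functional in the Gaussian sequence model. Our telescoping follows the multilevel Monte Carlo principle [13]. Dyadic decompositions towards the endpoints of an interval are classical; see [14] for their use in time–frequency localization.

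**Theoretical analysis and computational aspects.** The lower bounds embed a binary tree of depth about $\log c$ in the time axis. A band edge responds to a phase lag between sibling subtrees at every depth. We bound how much a finite sample can reveal about the sum of these lags. Both estimators are explicit and need no prolate functions.

**Contributions.** For signals bounded by one, and in the stated range of $c$ and $\varepsilon$:

- We determine the sample complexity of one band up to powers of $\log\log c$, for both adaptive and nonadaptive sampling.
- We determine the multitaper sample complexity of one band up to constants. Its exponent is $4/3$.
- We extend the nonadaptive and multitaper results to worst-case unions of equal-width bands.
- We estimate all sub-bands of a band from a single sample set.

**Organization.** Section 2 gives the model and tools, and Section 3 defines the estimators. Section 4 states the results and reduces them to lemmas. Section 5 discusses what remains open. The lemmas are proved in the appendices.

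## 2. Preliminaries

### 2.1. Problem Setup and Basic Operators

We write $\hat x(\omega)=\int x(t)e^{-i\omega t}dt$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants, and $C,\kappa$ denote positive absolute constants. Euclidean, operator and Frobenius norms are written $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For functions, $\|\cdot\|$ is the $L^2(\mathbb R)$-norm. Put
$$\mathcal I_T=[-T/2,T/2],\qquad c=\Omega T/2,\qquad \Lambda=\log_2c.$$
Throughout, $c$ exceeds a large absolute constant.

**Definition 2.1 (Bands and band energy).** A *$J$-band* is a set
$$\mathcal B=\bigcup_{r=1}^J[\omega_r-\Omega,\omega_r+\Omega],\qquad |\omega_r-\omega_{r'}|\ge2\Omega\quad(r\ne r').$$
With $P_{\mathcal B}$ the band-limiting projection, the normalized band energy is
$$Q_{\mathcal B}(x)=\frac1T\|P_{\mathcal B}x\|^2=\frac1{2\pi T}\int_{\mathcal B}|\hat x(\omega)|^2d\omega .$$

For a filter $f$, we collect its outputs at the $J$ centres in the $\mathbb C^J$-valued function
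$$W_fx(t)=\Big(\int f(t-s)e^{i\omega_r(t-s)}x(s)\,ds\Big)_{r=1}^J .$$

### 2.2. Signal and Noise Assumptions

**Assumption 1 (Bounded amplitude and finite duration).** The signal $x:\mathbb R\to\mathbb C$ is Borel measurable, satisfies $|x|\le1$, and vanishes outside $\mathcal I_T$.

Thus $0\le Q_{\mathcal B}(x)\le1$. No smoothness, sparsity or band limitation is assumed. If a signal is only essentially time-limited, as in [1], truncating it changes $\|P_{\mathcal B}x\|$ by at most $\|x\|_{L^2(\mathbb R\setminus\mathcal I_T)}$.

**Assumption 2 (Noise).** The $i$th sample is $y_i=x(t_i)+\eta_i$. The $\eta_i$ are i.i.d. and independent of the randomness of the procedure, with $\mathbb E\eta_i=0$ and $\mathbb E|\eta_i|^2\le1$.

The upper bounds hold under Assumption 2. The lower bounds hold even without noise.

### 2.3. Filter-Bank Ingredients

We use three classical facts.

**(F1) Large sieve [16].** For every interval $I$ and $a\in\mathbb C^J$,
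$$\int_I\Big|\sum_ra_re^{i\omega_rt}\Big|^2dt\le(|I|+\pi/\Omega)|a|^2 .$$

**(F2) Rudin–Shapiro signs [17].** There are signs $r_0=1,r_1,r_2,\dots$ such that $|\sum_{l<J}r_lz^l|\le5\sqrt J$ for all $J$ and all $|z|=1$.

**(F3) Complex Gaussian rounding [18].** If $g,g'$ are jointly circular complex Gaussian with correlation $\rho$, then
$$\mathbb E\Big[\frac g{|g|}\,\overline{\frac{g'}{|g'|}}\Big]=\rho F(|\rho|^2),\qquad F(u)=\frac\pi4\,{}_2F_1(\tfrac12,\tfrac12;2;u)\in[\pi/4,1].$$

Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,1/4]$ and $\pi/2$ on $[3/4,\infty]$. Put $\lambda(\omega)=\log_2\big(\Omega/\big||\omega|-\Omega\big|\big)$ and define
$$\hat v_j=\sin^2\vartheta(\lambda-j)\quad(j\ge-2),$$
$$\hat\varphi_j=\mathbf 1_{[-\Omega,\Omega]}\,\sin\vartheta(\lambda-j+1)\,\cos\vartheta(\lambda-j)\quad(j\ge0).$$
The associated widths and probability densities are
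$$w_j=2^{-j}\Omega,\qquad p_j(t)=\frac{w_j}{\pi(1+w_j^2t^2)} .$$

**Lemma 2.1 (Octave decomposition).** We have $\hat\varphi_j^2=\mathbf 1_{[-\Omega,\Omega]}(\hat v_{j-1}-\hat v_j)$. Each of $|v_j|$, $|\varphi_j|$ and $|\varphi_j*\varphi_j|$ is at most $Cp_j$. For $N\ge2\Lambda$, the quantity $Q_N(x)=T^{-1}\sum_{j=0}^{N-1}\|W_{\varphi_j}x\|^2$ satisfies
$$0\le Q_{\mathcal B}(x)-Q_N(x)\lesssim 1/c .$$

*Proof.* See Appendix A.1.

## 3. Multitaper and Gated Band-Energy Estimators

Both estimators are built from one random measurement. Let $p$ be a convex combination of the $p_j$, and put $\pi_p=p*\mathbf 1_{\mathcal I_T}$. Draw an *anchor* $t\in\mathbb R$ with density $\pi_p/T$. Given $t$, draw a sampling time $s\in\mathcal I_T$ with density $p(t-s)/\pi_p(t)$, and observe the sample $y$ at $s$. For a filter $f$, set
$$Z_f=\sqrt{\pi_p(t)}\;\frac{f(t-s)}{p(t-s)}\;y\;\big(e^{i\omega_r(t-s)}\big)_{r=1}^J .$$
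Take two batches of $n$ samples with a common anchor, all independent given that anchor. Let $Y_n(f,g)$ be the real part of the inner product of the average of $Z_f$ over the first batch with the average of $Z_g$ over the second.

**Lemma 3.1 (Random measurements).** Suppose that $|f|\le A_fp$ and $|g|\le A_gp$. Put $\mu_f=W_fx(t)/\sqrt{\pi_p(t)}$. Then $|\mu_f|\lesssim A_f$,
$$\mathbb E[Y_n\mid t]=\operatorname{Re}\langle\mu_f,\mu_g\rangle,\qquad \mathbb E\langle\mu_f,\mu_g\rangle=T^{-1}\langle W_fx,W_gx\rangle,$$
and
$$\operatorname{Var}(Y_n\mid t)\lesssim\frac{A_f^2|\mu_g|^2+A_g^2|\mu_f|^2}{n}+\frac{JA_f^2A_g^2}{n^2}.$$

*Proof.* See Appendix A.2.

Set $\ell=\lceil\min\{\Lambda,(J\Lambda)^{1/3}\}\rceil$, and let $N\asymp\Lambda$ be the least multiple of $\ell$ with $N\ge2\Lambda$. Let $N_\varepsilon=\lceil C_1\varepsilon^{-2}\rceil$, where $C_1$ is a large absolute constant.

**Definition 3.1 (Block multitaper estimator).** For $0\le b<N/\ell$, let $\mathcal O_b=\{b\ell,\dots,(b+1)\ell-1\}$ and
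$$f_b=\sum_{j\in\mathcal O_b}\varphi_j*\varphi_j,\qquad g_b=v_{b\ell-2}-v_{(b+1)\ell},$$
$$p^{(b)}=\frac13\Big(p_{b\ell-2}+p_{(b+1)\ell}+\frac1\ell\sum_{j\in\mathcal O_b}p_j\Big).$$
With $n=\lceil\ell^2+\sqrt{JN\ell}\,\rceil$, form $\sum_bY_n(f_b,g_b)$. The terms are independent, and the $b$th uses the density $p^{(b)}$. The estimator $Q^{\rm mt}$ is the average of $N_\varepsilon$ independent copies of this sum.

For the second estimator, a *trial* draws $j$ uniformly from $\{0,\dots,N-1\}$ and then draws an anchor $t$ for the density $p_j$. Put $q=|\mu_{\varphi_j}|^2$, and let $Y^{(k)}=Y_n(\varphi_j,\varphi_j)$ with $n=\lceil C_0k\sqrt J\rceil$. By Lemma 3.1, the absolute constant $C_0$ can be chosen so that
$$\mathbb E[Y^{(k)}\mid j,t]=q,\qquad\operatorname{Var}(Y^{(k)}\mid j,t)\le\frac1{32}\Big(\frac qk+\frac1{k^2}\Big).\tag{1}$$

**Definition 3.2 (Gated estimator).** Let $k_*$ be the power of two in $[N,2N)$, and let $R$ be the least odd integer with $R\ge2\log_2N$. For $k=1,2,4,\dots,k_*/2$, the *gate* $G_k$ equals $1$ if the median of $R$ copies of $Y^{(k)}$ exceeds $2/k$, and $0$ otherwise. Put $G_{1/2}=0$ and $G_{k_*}=1$. A trial at level $k$ returns
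$$\Delta_k=(G_k-G_{k/2})\,Y^{(k)} .$$
All measurements in a trial share $(j,t)$ and are conditionally independent. With independent trials throughout, define
$$Q^{\rm gate}=N\sum_{k=1,2,4,\dots,k_*}\big(\text{average of }N_\varepsilon k_*/k\text{ copies of }\Delta_k\big).$$

### 3.1. Implementation and Computational Issues

**Number of samples.** The estimator $Q^{\rm mt}$ uses $2N_\varepsilon nN/\ell$ samples. Treating the cases $J\le\Lambda^2$ and $J>\Lambda^2$ separately shows that this is
$$O\big(\varepsilon^{-2}(J^{1/2}\Lambda+J^{1/3}\Lambda^{4/3})\big).\tag{2}$$
A gated trial at level $k$ uses $O(Rk\sqrt J)$ samples, and there are $O(\log N)$ levels. Hence the number of samples used by $Q^{\rm gate}$ is
$$O\big(\varepsilon^{-2}J^{1/2}\Lambda\log^2\Lambda\big).\tag{3}$$

**Offline–online structure.** All sampling times and filter values can be generated before the signal is observed. They do not depend on the centres $\omega_r$. Given $m$ samples, either estimator takes $O(mJ)$ arithmetic operations.

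## 4. Main Results: Upper and Lower Sample Bounds

### 4.1. Classes of Procedures and Associated Benchmarks

A randomized procedure with real output $Q^{\rm est}$ is *$\varepsilon$-accurate* if $\mathbb E|Q^{\rm est}-Q_{\mathcal B}(x)|^2\le\varepsilon^2$ for every $x$ satisfying Assumption 1. Randomization is necessary, because a signal can be altered at finitely many prescribed times without changing its energy.

**Definition 4.1 (Sample complexities).** Let $m_{\rm ad}\le m_{\rm na}\le m_{\rm mt}$ be the least numbers $m$ of noiseless samples that permit $\varepsilon$-accuracy in the following classes.

- *Adaptive:* each sampling time may depend on earlier samples, and the output is arbitrary.
- *Nonadaptive:* the sampling times are drawn in advance, and the output is arbitrary.
- *Multitaper:* the sampling times, a Hermitian matrix $H$ and a real number $b$ are drawn in advance from any joint law. The output is $y^*Hy+b$.

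Diagonalizing $H$ writes $y^*Hy$ as a real-weighted sum of squared taper coefficients. The last class therefore contains the estimator of [1] and $Q^{\rm mt}$. It also contains every integrated periodogram, Welch or Thomson estimate with data-independent tapers and weights.

### 4.2. Main Theorem and Corollaries

**Theorem 4.1 (Main Theorem).** There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds for $c\ge c_0$ and $c^{-1/5}\le\varepsilon\le\varepsilon_0$.

1. For every $J\ge1$ and every $J$-band,
$$m_{\rm na}\lesssim\varepsilon^{-2}J^{1/2}\Lambda\log^2\Lambda,\qquad m_{\rm mt}\lesssim\varepsilon^{-2}\big(J^{1/2}\Lambda+J^{1/3}\Lambda^{4/3}\big).$$
These bounds are attained by $Q^{\rm gate}$ and $Q^{\rm mt}$, also under Assumption 2.

2. For every single band ($J=1$), and for a suitable $J$-band for each $J\ge2$,
$$m_{\rm na}\gtrsim\varepsilon^{-2}J^{1/2}\Lambda,\qquad m_{\rm mt}\gtrsim\varepsilon^{-2}\big(J^{1/2}\Lambda+J^{1/3}\Lambda^{4/3}\big).$$

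3. For every single band,
$$m_{\rm ad}\gtrsim\varepsilon^{-2}\Lambda/\log^2\Lambda .$$

The lower bounds remain true if accuracy is required only for infinitely differentiable signals.

*Proof.* See Section 4.3.

The first two corollaries are immediate.

**Corollary 4.2 (One band).** In the range of Theorem 4.1, every single band satisfies
$$\frac{\log c}{\varepsilon^2(\log\log c)^2}\lesssim m_{\rm ad}\le m_{\rm na}\lesssim\frac{\log c\,(\log\log c)^2}{\varepsilon^2},\qquad m_{\rm mt}\asymp\frac{(\log c)^{4/3}}{\varepsilon^2}.$$

Thus the multitaper form costs a factor $(\log c)^{1/3+o(1)}$, whereas adaptive sampling saves at most a power of $\log\log c$.

**Corollary 4.3 (Many bands).** In the range of Theorem 4.1, take each complexity in the worst case over $J$-bands. If $J\gtrsim\Lambda^2$, then
$$m_{\rm na}\asymp m_{\rm mt}\asymp\varepsilon^{-2}J^{1/2}\log c .$$
If $J\le\Lambda^2$, then $m_{\rm mt}/m_{\rm na}\gtrsim(\Lambda^2/J)^{1/6}/\log^2\Lambda$.

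**Corollary 4.4 (All sub-bands at once).** In the range of Theorem 4.1, let $\mathcal B$ be a single band and let $0<\delta<1/2$. Under Assumptions 1 and 2,
$$O\Big(\varepsilon^{-2}\Lambda\log^2\Lambda\,\log\frac{\Lambda}{\varepsilon\delta}\Big)$$
nonadaptive samples give estimates of $Q_I(x)$ that, with probability at least $1-\delta$, have error at most $\varepsilon$ for all intervals $I\subset\mathcal B$ simultaneously.

*Proof.* See Appendix A.4.

### 4.3. Proof Outline for Theorem 4.1

#### 4.3.1. From octave measurements to upper bounds

**Lemma 4.5 (Mean and variance).** Both $Q^{\rm mt}$ and $Q^{\rm gate}$ have mean $Q_N(x)$ and variance $O(1/N_\varepsilon)$.

*Proof.* See Appendix A.3.

Together with Lemma 2.1, (2) and (3), this proves part 1.

#### 4.3.2. From band edges to binary trees

Dilation, translation and modulation preserve the three classes of procedures. We may therefore take $\Omega=\pi$ and the window $[0,T]$, where $T=2c/\pi$. With the signs of (F2), let
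$$\mathcal J=\{2l+(1-r_l)/2:\ 0\le l<J\},\qquad\mathcal B=\bigcup_{l\in\mathcal J}[2\pi l,2\pi(l+1)] .$$
For $J=1$ this is $[0,2\pi]$, to which every single band can be reduced.

Put $d=1$ if $J=1$, and $d=4J$ otherwise. Let $L=\lfloor\Lambda/2\rfloor$ and $M=\lfloor T/2^{L+1}\rfloor\asymp\sqrt c$. Fix a nonzero $\chi\in C_c^\infty(0,1)$, symmetric about $1/2$, with $0\le\chi\le1$. Write $\chi_a(t)=\chi(d\cdot t-a)$. Every array $X$ with $|X_{n,a}|\le1$ defines an admissible smooth signal
$$x_X(t)=\sum_{n=0}^{M2^L-1}\sum_{a=0}^{d-1}X_{n,a}\,\chi_a(t-2n).$$
A sample of $x_X$ is a known multiple of one coordinate of $X$. Moreover, $Q_{\mathcal B}(x_X)=T^{-1}X^*PX$ for a Hermitian matrix $P$.

Regard the indices $n$, in their natural order, as the leaves of $M$ complete binary trees of depth $L$. The letter $e$ denotes a non-root vertex, identified with the set of leaves below it. Its sibling is $e'$ and its indicator vector is $\mathbf 1_e$. Put $\sigma_e=1$ for a right child and $\sigma_e=-1$ for a left child.

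**Lemma 4.6 (Response to a phase lag).** There is a Hermitian $d\times d$ matrix $U$, with $\|U\|\le1$ and $|U_{ab}|\lesssim J^{-1/2}$, that has the following property. For a right child $e$, a matrix $A$, and weights $\Gamma_{ab}\in[\pi/4,1]$, define
$$h_e(A;\Gamma)=\operatorname{Re}\sum_{n\in e,\ n'\in e'}\ \sum_{a,b}A_{(n,a),(n',b)}\,\overline{(-i\,\Gamma_{ab}U_{ab})}.$$
If $e$ has $2^r$ leaves, then $h_e(P;\Gamma)\ge\kappa2^r-C(r+1)$.

*Proof.* See Appendix B.1.

Define the Hermitian matrices
$$K=\frac1L\sum_e\mathbf 1_e\mathbf 1_e^{\top}\otimes I_d,\qquad D=\frac{-i}L\sum_e\sigma_e\mathbf 1_e\mathbf 1_{e'}^{\top}\otimes U,\qquad\Sigma=I+K .$$
Since $\|U\|\le1$, we have $\pm D\preceq K$. For $|\theta|\le1$, let $\Pi_\theta$ be the prior under which $g$ is circular complex Gaussian with covariance $\Sigma+\theta D$ and $X_\alpha=g_\alpha/|g_\alpha|$. Let $\widetilde\Pi_\theta$ be the prior under which each tree independently follows $\Pi_1$ with probability $(1+\theta)/2$, and $\Pi_{-1}$ otherwise.

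**Lemma 4.7 (Separation).** Under every prior with independent trees, $\operatorname{Var}Q_{\mathcal B}(x_X)\le\varepsilon^2$. For $0<\theta\le1$, the means of $Q_{\mathcal B}(x_X)$ under $\Pi_\theta$ and $\Pi_{-\theta}$ differ by at least $\kappa\theta$. The same holds for $\widetilde\Pi_\theta$ and $\widetilde\Pi_{-\theta}$.

*Proof.* See Appendix B.2.

Consequently, under any prior $\Pi$ with independent trees, an $\varepsilon$-accurate procedure satisfies
$$\mathbb E\,|Q^{\rm est}-\mathbb E_\Pi Q_{\mathcal B}|^2\le4\varepsilon^2 .\tag{4}$$

#### 4.3.3. Lower bounds for arbitrary estimators

We strengthen each procedure by revealing $g_\alpha$ whenever it samples the coordinate $\alpha$. Let $\mathbb P_\theta$ and $\widetilde{\mathbb P}_\theta$ be the joint laws of its internal randomness and its $m$ observations under $\Pi_\theta$ and $\widetilde\Pi_\theta$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

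**Lemma 4.8 (Information per sample).** Let $0\le\theta\le1/2$. Every nonadaptive procedure satisfies
$$\mathrm{KL}(\widetilde{\mathbb P}_\theta\|\widetilde{\mathbb P}_{-\theta})\lesssim\frac{\theta^2m}{J^{1/2}L}.$$
If $J=1$ and $m\le M2^L$, every adaptive procedure satisfies
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)+\mathrm{KL}(\mathbb P_0\|\mathbb P_{-\theta})\lesssim\frac{\theta^2m\log^2L}{L}.$$

*Proof.* See Appendix B.4.

Choose $\theta=20\varepsilon/\kappa$, with $\kappa$ from Lemma 4.7. This is at most $1/2$ when $\varepsilon_0$ is small. By (4) and Chebyshev's inequality, an $\varepsilon$-accurate procedure distinguishes $\theta$ from $-\theta$ with both error probabilities at most $0.04$. The two laws are therefore at total variation distance at least $0.9$.

By Pinsker's inequality, together with the triangle inequality in the adaptive case, the left sides in Lemma 4.8 are then $\gtrsim1$. This proves the bound on $m_{\rm na}$ in part 2. It also proves part 3, which is trivial when $m>M2^L\asymp c$.

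#### 4.3.4. Lower bound for multitaper estimators

On the signals $x_X$, a multitaper estimator has the form $X^*HX+b$. Here $H$ is a random Hermitian matrix supported on $S\times S$, and $S$ is a random set of at most $m$ coordinates. For right children $e$, write $h_e=h_e(H;\Gamma)$ with $\Gamma_{ab}=F(|U_{ab}|^2)$.

**Lemma 4.9 (Necessary conditions).** If the estimator is $\varepsilon$-accurate, then
$$\mathbb E\sum_e|h_e|\gtrsim L,\qquad\mathbb E\sum_eh_e^2\le L\varepsilon^2,\qquad\mathbb E\operatorname{tr}(H\Sigma H)\lesssim\varepsilon^2 .$$

*Proof.* See Appendix B.5.

**Lemma 4.10 (Tree inequality).** Let $k=\lceil(JL)^{1/3}\rceil$. Every Hermitian $H$ supported on at most $m$ coordinates satisfies
$$\sum_e|h_e|\lesssim\sqrt{\frac mk}\Big(\sum_eh_e^2\Big)^{1/2}+k\sqrt{\frac mJ}\,\big(\operatorname{tr}(H\Sigma H)\big)^{1/2}.$$

*Proof.* See Appendix B.6.

Taking expectations and using Lemma 4.9 gives
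$$L\lesssim\varepsilon\sqrt m\,\big(\sqrt{L/k}+k/\sqrt J\big)\lesssim\varepsilon\sqrt m\,L^{1/3}J^{-1/6}.$$
Hence $m_{\rm mt}\gtrsim\varepsilon^{-2}J^{1/3}L^{4/3}$. Since also $m_{\rm mt}\ge m_{\rm na}$, the theorem follows. ∎

## 5. Discussion and Conclusion

For a bounded signal, the sampling cost of one band energy is governed by $\log c$. This is the order of the number of transitional prolate eigenvalues [15], and it is exponentially smaller than the Shannon number $2c/\pi$. A direct estimator can improve on every integrated periodogram with data-independent weights, but reaching the optimal exponent requires a non-quadratic function of the data.

Two questions remain open. The first is the exact power of $\log\log c$ in the unrestricted problem. The second is the value of adaptive sampling when $J$ grows. The constants have not been optimized, so the advantage of gating is asymptotic and we make no numerical claim for moderate $c$.

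## Appendix A. Proofs of the Upper Bounds

### A.1. Proof of Lemma 2.1

The identity follows from $\hat v_{j-1}\hat v_j=\hat v_j$.

Each of $\hat v_j$, $\hat\varphi_j$ and $\hat\varphi_j^2$ is locally constant near $0$ and $\pm\Omega$, and is therefore smooth. Each is bounded by $1$, has support of measure $O(w_j)$, and has second derivative $O(w_j^{-2})$. Its inverse transform is thus at most $C\min\{w_j,(w_jt^2)^{-1}\}\lesssim p_j(t)$ in modulus.

The dual form of (F1) gives $\sum_r|\hat x(\omega+\omega_r)|^2\le(T+\pi/\Omega)T$. Since $\hat v_{-1}=1$ on $[-\Omega,\Omega]$, telescoping yields
$$Q_{\mathcal B}-Q_N=\frac1{2\pi T}\int_{-\Omega}^{\Omega}\hat v_{N-1}(\omega)\sum_r|\hat x(\omega+\omega_r)|^2d\omega\le\frac{w_{N-1}}\pi\Big(T+\frac\pi\Omega\Big)\lesssim\frac1c .\qquad∎$$

### A.2. Proof of Lemma 3.1

Integrating over $s$ gives $\mathbb E[Z_f\mid t]=\mu_f$, and both expectation formulas follow.

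The superlevel sets of $p$ are intervals, and $p\le4\Omega/\pi$. Integrating (F1) over these sets and using $\mathbb E[|y|^2\mid s]\le2$ gives
$$\mathbb E\big[|\langle Z_f,a\rangle|^2\mid t\big]\le2A_f^2\int p(u)\Big|\sum_r\bar a_re^{i\omega_ru}\Big|^2du\le10A_f^2|a|^2 .$$
Thus $|\mu_f|^2\le10A_f^2$. Write the two batch averages as $\mu_f+\xi$ and $\mu_g+\xi'$. Given $t$, the vectors $\xi,\xi'$ are independent and centred, with covariances at most $(10A_f^2/n)I_J$ and $(10A_g^2/n)I_J$. The second moments of $\langle\xi,\mu_g\rangle$, $\langle\mu_f,\xi'\rangle$ and $\langle\xi,\xi'\rangle$ give the three terms of the variance bound. ∎

### A.3. Proof of Lemma 4.5

**The multitaper estimator.** Since $\hat g_b=1$ on the support of $\hat f_b$, Lemma 3.1 gives
$$\mathbb EY_n(f_b,g_b)=T^{-1}\sum_{j\in\mathcal O_b}\|W_{\varphi_j}x\|^2 .$$
These means sum to $Q_N$.

The multipliers $\hat f_b,\hat g_b$ take values in $[0,1]$, and
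$$\sum_b\hat f_b\le\mathbf 1_{[-\Omega,\Omega]},\qquad\sum_b\hat g_b\le3\cdot\mathbf 1_{[-5\Omega,5\Omega]}.$$
The second bound holds because each difference $\hat v_{j-1}-\hat v_j$ occurs in at most three of the $\hat g_b$. The centres are $2\Omega$-separated, so Plancherel's identity gives
$$\sum_b\mathbb E\big(|\mu_{f_b}|^2+|\mu_{g_b}|^2\big)\lesssim1 .$$
We may take $A_{f_b}\lesssim\ell$ and $A_{g_b}\lesssim1$. In particular $|\mu_{g_b}|\lesssim1$, and therefore
$$\sum_b\mathbb EY_n(f_b,g_b)^2\lesssim\sum_b\Big(\mathbb E|\mu_{f_b}|^2+\frac{\ell^2}n\mathbb E|\mu_{g_b}|^2+\frac{J\ell^2}{n^2}\Big)\lesssim1+\frac{\ell^2}n+\frac{JN\ell}{n^2}\lesssim1 .$$
Independence gives the variance bound.

**The gated estimator.** We have $q\lesssim1$ and $\mathbb Eq=Q_N/N\le1/N$. By conditional independence,
$$\mathbb E[\Delta_k\mid j,t]=q\,\big(\mathbb E[G_k\mid j,t]-\mathbb E[G_{k/2}\mid j,t]\big).$$
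These terms telescope to $q$, so $\mathbb EQ^{\rm gate}=Q_N$.

Fix $(j,t)$ and $1\le k<k_*$. If $q\le1/k$ or $q\ge4/k$, then (1) and Chebyshev's inequality show that $Y^{(k)}$ falls on the opposite side of $2/k$ from $q$ with probability at most $1/16$. The median does so with probability at most $2^R16^{-R/2}\le N^{-2}$.

Put $I_1=(1,\infty)$ and $I_k=(1/k,8/k)$ for $k>1$. We claim that, for all $k\le k_*$,
$$\mathbb E[\Delta_k^2\mid j,t]\le\mathbb P(G_k\ne G_{k/2}\mid j,t)\,(q+1/k)^2\lesssim\frac qk\mathbf 1_{\{q\in I_k\}}+N^{-2}.$$
The first inequality follows from (1). For the second, there are three cases.

- If $q\in I_k$, then $(q+1/k)^2\le4q^2\lesssim q/k$.
- If $k=k_*$ and $q\le1/k_*$, then $(q+1/k)^2\le4N^{-2}$.
- In all other cases, the gates disagree with probability at most $2N^{-2}$.

Each $q$ lies in at most four of the $I_k$. Hence $\sum_kk\,\mathbb E\Delta_k^2\lesssim\mathbb Eq+k_*N^{-2}\lesssim1/N$, and
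$$\operatorname{Var}Q^{\rm gate}\le\frac{N^2}{N_\varepsilon k_*}\sum_kk\,\mathbb E\Delta_k^2\lesssim\frac1{N_\varepsilon}.\qquad∎$$

### A.4. Proof of Corollary 4.4

The samples of $Q^{\rm gate}$ serve every interval of half-width $\Omega'\le\Omega$. To see this, put $j_0=\lfloor\log_2(\Omega/\Omega')\rfloor$. At index $j\ge j_0$, use the filter with index $j-j_0$ of the smaller interval. At index $j<j_0$, use the zero filter. These filters are $O(p_j)$ uniformly, so Appendix A.3 applies after enlarging $C_0$. The omitted frequencies have measure at most $2w_{N-1}$, and $|\hat x|\le T$, so the bias is still $O(1/c)$.

Let $\Phi(\omega)=Q_{\mathcal B\cap(-\infty,\omega]}(x)$ and $\eta=\varepsilon/12$. Call a dyadic subinterval $I$ of $\mathcal B$ *heavy* if $Q_I(x)>\eta$. A heavy interval has length at least $2\pi\eta/T$, and there are at most $1/\eta$ of each length. So there are $O(\Lambda/\varepsilon)$ heavy intervals.

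Let $\Phi^{\rm est}$ be the pointwise median of $O(\log(\Lambda/(\varepsilon\delta)))$ independent estimates of $\Phi$, each with root-mean-square error at most $\eta/4$. With probability at least $1-\delta$, it is $\eta$-accurate at the endpoints of $\mathcal B$ and at the midpoints of all heavy intervals.

Starting from $\mathcal B$, repeatedly bisect every interval across which $\Phi^{\rm est}$ increases by more than $3\eta$. On the event above, induction shows that only heavy intervals are bisected and that every value used is $\eta$-accurate. Each final interval $I$ therefore has $Q_I(x)\le5\eta$. The estimates at the left endpoints then determine $\Phi$ everywhere within $6\eta$, and all its increments within $12\eta=\varepsilon$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1. Proof of Lemma 4.6

The convolution kernel of $P_{\mathcal B}$ is $\Psi(u)/(2\pi iu)$, where, with $z=e^{2\pi iu}$,
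$$\Psi(u)=\sum_{l\in\mathcal J}(z^{l+1}-z^l)=\frac{z^{2J}-1}2-\frac{(z-1)^2}2\sum_{l<J}r_lz^{2l}.$$
By (F2), $|\Psi|\lesssim\sqrt J$. Write $\Psi=\sum_{l=0}^{2J}\gamma_lz^l$. Then $\gamma_l\in\{0,\pm1\}$, and $\gamma_l\ne0$ for every odd $l$. Define
$$U_{ab}=d\iint\chi_a(t)\chi_b(s)\Psi(t-s)\,dt\,ds=\frac1d\sum_{l=0}^{2J}\gamma_l\,|\hat\chi(2\pi l/d)|^2e^{2\pi il(a-b)/d}.$$
This matrix is Hermitian, and the first expression gives $|U_{ab}|\lesssim d^{-1/2}$.

For $J\ge2$, the nonzero eigenvalues of $U$ are the nonzero numbers $\gamma_l|\hat\chi(2\pi l/d)|^2$. The symmetry of $\chi$ gives $1\ge|\hat\chi|\gtrsim1$ on $[0,\pi]$. For $J=1$, we have $U=|\hat\chi(2\pi)|^2-|\hat\chi(0)|^2\in[-1,0)$. In both cases, $\|U\|\le1$ and $\|U\|_F^2\gtrsim d$.

Let $h=n-n'\ge1$. Since $\Psi$ has period one,
$$P_{(n,a),(n',b)}=\iint\frac{\chi_a(t)\chi_b(s)\Psi(t-s)}{2\pi i(2h+t-s)}\,dt\,ds=\frac{-iU_{ab}}{4\pi hd}+O(d^{-3/2}h^{-2}).$$
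Thus the pair $(n,n')$ contributes at least $\kappa/h-C/h^2$ to $h_e(P;\Gamma)$. Each difference $1\le h<2^{r+1}$ occurs $\min\{h,2^{r+1}-h\}$ times. Summing over $h$ proves the lemma. ∎

### B.2. Proof of Lemma 4.7

Tree $i$ occupies a time interval $I_i$ of length at most $T/M$. Resampling it changes $x$ by a function $\delta$ supported in $I_i$, with $\|\delta\|^2\le4T/M$. The band energy then changes by at most
$$2\|\delta\|\,\|P_{\mathcal B}x\|_{L^2(I_i)}+\|\delta\|^2 .$$
The squares of these bounds sum to $O(T^2/M)$. The Efron–Stein inequality gives $\operatorname{Var}Q_{\mathcal B}\lesssim1/M\asymp c^{-1/2}$, which is at most $\varepsilon^2$ for large $c$.

The matrix $\Sigma+\theta D$ has diagonal entries $2$. An entry of $\Sigma$ is real and vanishes unless $a=b$, in which case the corresponding entry of $D$ is purely imaginary. So the entries of $\Sigma+\theta D$ and $\Sigma-\theta D$ have equal moduli.

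By (F3), the covariances of $X$ under $\Pi_\theta$ and $\Pi_{-\theta}$ therefore differ by $\theta D$, multiplied entrywise by weights in $[\pi/4,1]$. For $n\in e$ and $n'\in e'$, these weights depend only on $a$, $b$ and the depth of $e$. By Lemma 4.6, the means of $Q_{\mathcal B}$ differ by at least
$$\frac{2\theta M}{TL}\sum_{r=0}^{L-1}2^{L-1-r}\big(\kappa2^r-C(r+1)\big)\gtrsim\theta .$$
Finally, distinct trees are independent and centred. The difference of means for $\widetilde\Pi_{\pm\theta}$ is thus $\theta$ times the difference for $\Pi_{\pm1}$. ∎

### B.3. Two facts about sampled trees

Let $S$ be a set of at most $m$ coordinates, and let $m_e$ be the number of them below $e$. A subscript $S$ denotes restriction to $S$.

**(T1)** *At most $m/k$ sibling pairs satisfy $\min\{m_e,m_{e'}\}\ge k$.*

The vertices with at least $k$ sampled coordinates form a forest with at most $m/k$ leaves. It has no more branching vertices than leaves.

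**(T2)** *Put $\|w\|_S^2=w_S^*(\Sigma_S)^{-1}w_S$. For every vector $u$ and all $\beta_e\in\mathbb C^d$,*
$$\Big\|u+\sum_e\mathbf 1_e\otimes\beta_e\Big\|_S^2\le|u_S|^2+L\sum_e|\beta_e|^2 .$$

Indeed, $\Sigma_S=BB^*$ for the map $B(u_S,(b_e))=u_S+L^{-1/2}\sum_e(\mathbf 1_e\otimes b_e)_S$. The operator $B^*(BB^*)^{-1}B$ is an orthogonal projection. Apply it with $b_e=\sqrt L\,\beta_e$.

### B.4. Proof of Lemma 4.8

Condition on the internal randomness, so that the procedure is deterministic.

**Nonadaptive sampling.** Suppose that a set $S$ of $m_i$ coordinates is sampled in tree $i$. Let $f_\pm$ be their densities under $\Pi_{\pm1}$. Since $\Sigma\pm D\succeq I$, the symmetrized divergence of $f_+$ and $f_-$ is
$$4\operatorname{tr}\big[(\Sigma_S-D_S)^{-1}D_S(\Sigma_S+D_S)^{-1}D_S\big]\le4\|D_S\|_F^2\lesssim\frac{m_i^2}{JL^2}.$$
The divergence between the two mixtures is at most their $\chi^2$-divergence, and hence at most
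$$4\theta^2\int\frac{(f_+-f_-)^2}{f_++f_-}\le8\theta^2\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le8\theta^2\min\{2,\mathrm{KL}(f_+\|f_-)\}\lesssim\frac{\theta^2m_i}{J^{1/2}L}.$$
The last step uses $\min\{1,u^2\}\le u$. Summing over the independent trees proves the first bound.

**Adaptive sampling.** Now $d=1$. We may assume that exactly $m$ distinct coordinates are queried. Let $y$ be the vector of answers and $S=S(y)$ the ordered list of queries. By the chain rule for conditional densities, the density of $y$ under $\Pi_\theta$ is the Gaussian density with covariance $(\Sigma+\theta D)_{S(y)}$, evaluated at $y$.

*Step 1: reduction to a norm.* Put $A=\Sigma_S^{-1/2}D_S\Sigma_S^{-1/2}$ and $z=\Sigma_S^{-1/2}y$. Then $\|A\|\le1$, and
$$\log\frac{d\mathbb P_0}{d\mathbb P_\theta}+\log\frac{d\mathbb P_0}{d\mathbb P_{-\theta}}=2\theta^2z^*A^2(I-\theta^2A^2)^{-1}z+\log\det(I-\theta^2A^2)\le3\theta^2|Az|^2 .$$
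Let $R_e=(\mathbf 1_e)_S^{\top}\Sigma_S^{-1}y$. By the definition of $D$,
$$|Az|\le L^{-1}\Big\|\sum_e\sigma_eR_{e'}\mathbf 1_e\Big\|_S .$$
It therefore suffices to prove, under $\mathbb P_0$, that
$$\mathbb E\Big\|\sum_e\sigma_eR_{e'}\mathbf 1_e\Big\|_S^2\lesssim mL\log^2L.\tag{5}$$

*Step 2: a tail bound.* Let $\Sigma_S=\mathsf C\mathsf C^{\top}$ be the Cholesky factorization in query order. The innovations $\zeta=\mathsf C^{-1}y$ are i.i.d. standard complex Gaussians. We have $R_e=\sum_ia_i\zeta_i$, where $a=\mathsf C^{-1}(\mathbf 1_e)_S$. Each $a_i$ is real, is determined before the $i$th answer, and vanishes before the first query below $e$. By (T2),
$$\sum_ia_i^2=\|\mathbf 1_e\|_S^2\le\nu_e:=\min\{m_e,L\}.$$
For real $\beta$, start the exponential martingale at the first query below $e$. This gives
$$\mathbb E\Big[\exp\Big(\beta\operatorname{Re}R_e-\frac{\beta^2}4\sum_ia_i^2\Big)\mathbf 1_{\{m_e\ge1\}}\Big]=\mathbb P(m_e\ge1),$$
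and the same holds for $\operatorname{Im}R_e$. Apply Chernoff's bound to $\pm\operatorname{Re}R_e$ and $\pm\operatorname{Im}R_e$, and take a union over the $L$ positive values of $\nu_e$. For $u>0$,
$$\mathbb P(|R_e|^2>u\nu_e)\le4Le^{-u/2}\,\mathbb P(m_e\ge1).$$

Put $\tau=8\ln L$, $R_e''=R_e\mathbf 1_{\{|R_e|^2>\tau\nu_e\}}$ and $R_e'=R_e-R_e''$. Integrating the tail bound gives
$$\mathbb E|R_e''|^2\le4L^2(\tau+2)e^{-\tau/2}\,\mathbb P(m_e\ge1)\le L^{-1}\mathbb P(m_e\ge1).$$
At most $mL$ vertices have $m_e\ge1$, so $\mathbb E\sum_e|R_e''|^2\le m$. By (T2), the $R''$-part of the sum in (5) has expected squared norm at most $mL$.

*Step 3: the truncated part.* Call $e$ *light* if $m_e<\nu_{e'}$. If $e$ is not light, then $\nu_{e'}=\min\{m_e,m_{e'},L\}$. By (T1),
$$L\sum_{e\text{ not light}}|R'_{e'}|^2\le L\tau\sum_{k=1}^L\frac{2m}k\lesssim mL\log^2L .$$

Next fix a sampled leaf, and let $e_1\subset\dots\subset e_r$ be the light vertices containing it. Then $m_{e_r}<L$ and
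$$m_{e_{i+1}}\ge m_{e_i}+m_{e_i'}\ge2m_{e_i}.$$
It follows that $\nu_{e_i'}\le m_{e_{i+1}}\le2^{i+1-r}L$ for $i<r$, while $\nu_{e_r'}\le L$. Hence $\sum_i|R'_{e_i'}|\le5\sqrt{\tau L}$. The vector $u=\sum_{e\text{ light}}\sigma_eR'_{e'}\mathbf 1_e$ therefore satisfies $|u_S|^2\le25m\tau L$.

Apply (T2) with this $u$, and with $\beta_e=\sigma_eR'_{e'}$ for the remaining vertices. The $R'$-part has squared norm $O(mL\log^2L)$. This proves (5). ∎

### B.5. Proof of Lemma 4.9

By (4), every prior with independent trees satisfies
$$\mathbb E_H\operatorname{Var}_X(X^*HX)\le4\varepsilon^2.\tag{6}$$
We apply this to two priors at each depth $1\le j\le L$.

**First prior.** Let $X_{n,a}=(\xi_{n,a}+\zeta_{e,a})/2$, where $e$ is the vertex of depth $j$ containing $n$. All the variables $\xi,\zeta$ are independent and uniform on the unit circle. The variance of a Hermitian form in such variables is the sum of the squared moduli of its off-diagonal entries. Keeping only the entries that couple $\xi$ with $\zeta$, we obtain from (6)
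$$\mathbb E\sum_{e\text{ of depth }j}\ \sum_a\big|H(\mathbf 1_e\otimes\delta_a)\big|^2\lesssim\varepsilon^2,$$
where $\delta_a$ is a standard basis vector of $\mathbb C^d$. The case $j=L$ bounds $\mathbb E\|H\|_F^2$, and averaging over $j$ bounds $\mathbb E\operatorname{tr}(HKH)$. Adding these proves the third inequality.

**Second prior.** Let $g,g'\in\mathbb C^d$ be jointly circular Gaussian, with identity covariances and $\mathbb E\,gg'^*=-iU$. Such a pair exists because $\|U\|\le1$. Let $\zeta,\zeta'$ be their coordinatewise phases. By (F3), the matrix $V=\mathbb E\,\zeta\zeta'^*$ has entries $-i\Gamma_{ab}U_{ab}$.

For each right child $e$ of depth $j$, take an independent copy of $(\zeta,\zeta')$ and a sign $s_e$. Set $X_n=s_e\zeta$ for $n\in e$, and $X_n=\zeta'$ for $n\in e'$. Then
$$\mathbb E[X^*HX\mid H,s]=b(H)+2\sum_{e\text{ of depth }j}s_eh_e,$$
where $b(H)$ does not depend on the signs.

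With independent uniform signs, (6) gives $\mathbb E\sum_{\text{depth }j}h_e^2\le\varepsilon^2$. Summing over $j$ proves the second inequality.

Now compare the priors with all signs $+1$ and with all signs $-1$. If $L-j$ exceeds an absolute constant, Lemma 4.6 shows that the means of $Q_{\mathcal B}$ differ by an amount $\gtrsim1$. The means of the estimator differ by $4\,\mathbb E\sum_{\text{depth }j}h_e$, and its bias is at most $\varepsilon$. So $\mathbb E\sum_{\text{depth }j}|h_e|\gtrsim1$ when $\varepsilon_0$ is small. Summing over these depths proves the first inequality. ∎

### B.6. Proof of Lemma 4.10

Let $V_{ab}=-i\Gamma_{ab}U_{ab}$. The entries of $V$ are $O(J^{-1/2})$, and its rows and columns have norm at most $1$. We divide the sibling pairs into three classes.

**Both counts are at least $k$.** By (T1) and the Cauchy–Schwarz inequality, these pairs contribute at most $\sqrt{m/k}\,(\sum_eh_e^2)^{1/2}$.

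**Both counts are less than $k$.** Fix $\alpha\in S$. Every $\beta\in S$ paired with $\alpha$ in this class lies below the highest ancestor of $\alpha$ that has fewer than $2k$ sampled coordinates. Hence at most $2km$ entries of $H$ occur, each at most once. Their contribution is
$$\lesssim\sqrt{km/J}\,\|H\|_F\le k\sqrt{m/J}\,\big(\operatorname{tr}(H\Sigma H)\big)^{1/2}.$$

**Exactly one count is at least $k$.** Name the siblings so that $m_{e'}<k\le m_e$, whichever is the right child. The contribution of the pair is at most
$$\sum_{\beta\in S\text{ below }e'}\big|\langle H_\beta,\mathbf 1_e\otimes u_\beta\rangle\big|,$$
where $H_\beta$ is the column of $H$ indexed by $\beta$, and $u_\beta$ is a column of $V$ or of $V^*$.

Each $\beta$ occurs for at most one pair, because $e'$ must be its highest ancestor with count less than $k$. Write $e(\beta)$ for the corresponding vertex $e$. Since $\sum_\beta H_\beta^*\Sigma H_\beta=\operatorname{tr}(H\Sigma H)$, the Cauchy–Schwarz inequality reduces the lemma to
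$$\sum_\beta\|\mathbf 1_{e(\beta)}\otimes u_\beta\|_S^2\lesssim mk^2/J.\tag{7}$$

If $m_{e(\beta)}<k^2$, the corresponding term is $O(k^2/J)$ by (T2).

For the other terms, put $\phi(e)=\lfloor m_e/k^2\rfloor$. The value of $\phi$ at a vertex is at least the sum of its values at the two children. So the vertices with $\phi\ge1$ split into maximal descending chains on which $\phi$ is constant.

A subtree whose top vertex has value $\phi\ge1$ contains at most $2\phi-1$ chains. This follows by induction on $\phi$: the two subtrees below the top chain, if present, have smaller values whose sum is at most $\phi$. Thus there are at most $2m/k^2$ chains in total.

Suppose that $e(\beta)$ lies in a chain $e_1\supset\dots\supset e_r$. Write
$$\mathbf 1_{e(\beta)}\otimes u_\beta=\Big(\mathbf 1_{e(\beta)}-\frac1r\sum_{i=1}^r\mathbf 1_{e_i}\Big)\otimes u_\beta+\sum_{i=1}^r\mathbf 1_{e_i}\otimes\frac{u_\beta}r .$$
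The first vector has entries $O(J^{-1/2})$ and is supported on $e_1\setminus e_r$, which contains fewer than $k^2$ coordinates of $S$. By (T2),
$$\|\mathbf 1_{e(\beta)}\otimes u_\beta\|_S^2\lesssim k^2/J+L/r .$$
At most $rk$ indices $\beta$ belong to this chain, so its terms $L/r$ sum to at most $kL$. The left side of (7) is therefore
$$\lesssim\frac{mk^2}J+\frac m{k^2}\,kL\lesssim\frac{mk^2}J,$$
because $L\le k^3/J$. ∎
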